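# An annealed two-step Levenberg–Marquardt method for sampling roots uniformly under a local error bound

Claude

*Autonomous unpublished manuscript*

**Abstract:** For nonlinear equations with many roots, we ask whether a Metropolis criterion can make the limit of the Levenberg–Marquardt method uniformly distributed without destroying its superlinear convergence. We add Gaussian noise to the two-step method, cool by $T_{k+1}=T_k^{1+2\delta}$, and attach an explicit weight to each run. Suppose that the Jacobian is locally Hölderian continuous of order $\nu$ and $0<\delta<\nu$. On the set of roots satisfying the local error bound, the weighted law of the limit is then exactly the surface measure. The Jacobian may be rank deficient, and the components may have different, unknown dimensions. If all roots satisfy the error bound and some sublevel set of the residual is bounded, the weights stay bounded as the temperature tends to zero. The Metropolis criterion then gives a uniform root to accuracy $\varepsilon$ from $O(\log(1/\varepsilon))$ runs of $O(\log\log(1/\varepsilon))$ iterations, with problem-dependent constants. For $\delta\ge\nu$ the weights degenerate on a scalar example, so $1+2\nu$ is the threshold for the cooling order of this method.

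**Keywords:** nonlinear equations; Levenberg–Marquardt method; Metropolis criterion; cooling schedule; local error bound; Hölderian continuity

**Mathematics Subject Classification:** 65H10, 65C05, 65K05

## 1. Introduction

Nonlinear equations often have many solutions, such as the equilibria of a network or the configurations of a linkage. In that case one may need a typical solution, the number of solutions, or an average over all of them.

We study the system

$$F(x)=0, \tag{1.1}$$

where $F:\mathbb R^n\to\mathbb R^m$ has a continuous Jacobian $J$ and a nonempty solution set $X^*$. With $F_k=F(x_k)$ and $J_k=J(x_k)$, the Levenberg–Marquardt (LM) method [1, 2] takes the step

$$\tilde d_k=-(J_k^\top J_k+\lambda_kI)^{-1}J_k^\top F_k. \tag{1.2}$$

Yamashita and Fukushima [3] showed that, for a Lipschitz Jacobian, quadratic convergence needs only the local error bound

$$c\,\mathrm{dist}(x,X^*)\le\|F(x)\| \tag{1.3}$$

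near a root, with some $c>0$. This condition allows nonisolated roots and redundant equations. Fan [4] obtained cubic convergence by taking a second step with the same matrix, and later added a line search along that step [5].

Zhu, Yang and Cao [6] introduced a temperature and a modified Metropolis criterion into the two-step method, in order to bound the size of the second step. When (1.3) holds and $J$ is Hölderian continuous of order $\nu>1/2$, their convergence order is $1+2\nu$. The original purpose of the Metropolis criterion [7], however, is to prescribe the distribution of the output. This suggests the following question.

*Can a Metropolis criterion make the two-step LM method return a uniformly distributed root, and how fast may the temperature then be lowered?*

The two obvious approaches are biased. A deterministic LM method started at random finds each root with the probability of its basin. Annealing the density $\exp(-\|F\|^2/2T)$ weights the nonsingular roots of a square system by $1/|\det J|$; see [8].

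The closest work concerns sampling on manifolds. Zappa, Holmes-Cerfon and Goodman [9] constructed a Metropolis chain on a connected manifold on which $J$ has full row rank. Their proof of detailed balance assumes that each projection onto the manifold is exact, and they note that the distribution produced with a positive tolerance is unknown. The Hamiltonian methods in [10, 11] also rely on such projections. Breiding and Marigliano [12] sample all components of an algebraic manifold of given dimension, by computing all of its intersections with random affine spaces. Disconnected manifolds have recently been treated by replica exchange [13] and by particle resampling [14].

We answer the question under (1.3), without projections, polynomial structure or knowledge of the rank. Each iteration uses one Jacobian and two function values. Let $J$ be locally Hölderian continuous of order $\nu$. First, for every cooling order in $(1,1+2\nu)$, the weighted law of the limit is exactly the surface measure on the roots that satisfy (1.3). Second, suppose also that all roots satisfy (1.3) and that a sublevel set of $\|F\|$ is bounded. Then the Metropolis chain mixes over all components at a rate independent of the requested accuracy, and the error from stopping after $K$ iterations is doubly exponentially small in $K$. Third, these conclusions can fail for our method at every cooling order of at least $1+2\nu$.

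Several ingredients are known. Weighting a path against a backward kernel comes from annealed importance sampling and sequential Monte Carlo [15, 16]. Reversing a Gaussian random walk is the idea behind diffusion models [17], and the likeness between denoising and projection is used, for example, in [18]. Randomized least-squares solves with a Metropolis correction appear in [19]. Our two Metropolis chains are an independence sampler [20] and a form of tempered transitions [21]. The new point is that a noisy LM step with a frozen, rank-deficient Jacobian reverses the random walk accurately enough for the weights to converge under superlinear cooling.

Section 2 gives the algorithm and its global properties. Section 3 determines the limit distribution and the convergence rate. Section 4 contains two examples, the second of which proves sharpness. Section 5 concludes the paper.

## 2. Algorithm and global properties

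Norms are Euclidean or spectral. Fix $\delta>0$ and $T_0\in(0,1)$, let $R(T)=\sqrt n+\log(1/T)$, and set

$$\lambda_k=T_k^\delta,\qquad T_{k+1}=\lambda_k^2T_k=T_k^{1+2\delta},\qquad R_k=R(T_k). \tag{2.1}$$

Iteration $k$ goes from $x_k$ through an intermediate point $y_k$ to $x_{k+1}$. We number the points and their temperatures consecutively:

$$u_{2k}=x_k,\quad u_{2k+1}=y_k,\qquad t_{2k}=T_k,\quad t_{2k+1}=\lambda_kT_k.$$

For $j\in\{2k,2k+1\}$ we have $t_{j+1}=\lambda_kt_j$, and we define the trust radius $\rho_j=R_k\sqrt{t_j}$.

Given a point $x$ and a temperature $T$, write $J=J(x)$, $\lambda=T^\delta$ and

$$M=(J^\top J+\lambda I)^{-1},\quad P=MJ^\top J,\quad Q=\lambda M=I-P,\quad B=Q+\sqrt\lambda\,I. \tag{2.2}$$

A subscript $k$ indicates $x=x_k$ and $T=T_k$.

A *run* starts from $x_0$ drawn from a continuous positive density $q$ on $\mathbb R^n$. With independent standard Gaussian vectors $\xi_j$, it continues by

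$$u_{j+1}=u_j-M_kJ_k^\top F(u_j)+\sqrt{t_j}\,B_k\xi_j,\qquad j=2k,\ 2k+1. \tag{2.3}$$

Without the last term, these are the two steps of [4]. Step $j$ receives the factor

$$w_j=\frac{\det B_k}{\chi_k}\exp\left(\frac{\|\xi_j\|^2}{2}-\frac{\|u_{j+1}-u_j\|^2}{2t_j}\right)\mathbf 1\{\|u_{j+1}-u_j\|\le\rho_j\}, \tag{2.4}$$

where $\chi_k$ is the probability that a standard Gaussian vector has norm at most $R_k$. The end point is scored by

$$\begin{aligned}
g_T(x)&=(2\pi T)^{-\operatorname{tr}P/2}\exp\left(-\frac{\|MJ^\top F(x)\|^2}{2T}\right),\\
h_T(x)&=g_T(x)\,\mathbf 1\{\|F(x)\|\le R(T)^2\sqrt T\}.
\end{aligned} \tag{2.5}$$

The weight of the run after $K$ iterations is

$$W_K=\frac{h_{T_K}(x_K)}{q(x_0)}\prod_{j<2K}w_j. \tag{2.6}$$

**Algorithm 1** (annealed two-step LM algorithm).

**Step 0.** Choose $\delta$, $T_0$, $q$ and integers $K,N\ge1$. Take any $x^{\rm cur}$ and set $W^{\rm cur}=0$.

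**Step 1.** Draw $x_0$ from $q$.

**Step 2.** For $k=0,\dots,K-1$, compute $y_k$ and $x_{k+1}$ by (2.3). If a step exceeds its trust radius, abort the run, set $W_K=0$ and go to Step 4.

**Step 3.** Compute $W_K$ by (2.6).

**Step 4** (Metropolis criterion). If $W_K>0$, replace $(x^{\rm cur},W^{\rm cur})$ by $(x_K,W_K)$ with probability $\min\{1,W_K/W^{\rm cur}\}$, read as $1$ when $W^{\rm cur}=0$. If $N$ runs have been made, return $x^{\rm cur}$. Otherwise go to Step 1.

**Remark 2.1.** Near $X^*$, the matrix $Q$ approximates the projector onto the tangent space. The noise therefore has size about $\sqrt{t_j}$ along $X^*$ and $\sqrt{t_{j+1}}$ across it, and $\operatorname{tr}P$ estimates the codimension. The determinant in (2.4) costs one additional factorization, since

$$\det B=\lambda^{n/2}\,\frac{\det(J^\top J+(\lambda+\sqrt\lambda)I)}{\det(J^\top J+\lambda I)}.$$

For the analysis, we continue (2.3) indefinitely, even after an abort. Let $\mathbb P$ be the law of the path $u=(u_j)$, let $\mathbb E$ be its expectation, and let $\mathbb P_x$ be the law when $x_0=x$. Since $B_k$ is invertible, the path determines the $\xi_j$, so $W_K$ is a function of the path.

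**Lemma 2.1.** *(a) If $T_k$ is below a threshold depending only on $\delta$, then $\rho_{j+1}\le\rho_j/3$ and $\sum_{i\ge j}\rho_i\le\frac32\rho_j$ for all $j\ge2k$.*

*(b) A run that is never aborted converges to a point $x_\infty$, and $\|x_k-x_\infty\|\le\frac32R_k\sqrt{T_k}$ for such $k$. Its R-order is at least $1+2\delta$.*

*(c) For fixed $k$, the weight $W_k$ is bounded on the runs for which $x_k$ lies in a given bounded set.*

*Proof.* Since $R_{l+1}\le(1+2\delta)R_l$, we have $\rho_{j+1}/\rho_j\le(1+2\delta)\sqrt{\lambda_l}$ for $l=\lfloor j/2\rfloor$. This gives (a). Part (b) follows because $T_k=T_0^{(1+2\delta)^k}$. For (c), the indicators in (2.4) confine $(u_0,\dots,u_{2k})$ to a compact set. Apart from its indicators, $W_k$ is a continuous function of these points. □

We compare runs with random walks that move away from a point. Let $\zeta_i$ be independent standard Gaussian vectors conditioned on $\sqrt{t_i}\|\zeta_i\|\le\rho_i$. For $K\le\infty$, the *heating path* from $x$ is

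$$u_j=x+\sum_{j\le i<2K}\sqrt{t_i}\,\zeta_i .$$

For finite $K$ it ends at $u_{2K}=x$, and for $K=\infty$ it converges to $x$. Denote its law by $\mathbb H^K_x$, and the expectation of $\Phi$ under this law by $\mathbb H_x^K(\Phi)$.

**Theorem 2.1.** *For every finite $K$ and every measurable $\Phi\ge0$,*

$$\mathbb E\,[W_K\,\Phi(u_0,\dots,u_{2K})]=\int h_{T_K}(x)\,\mathbb H^K_x(\Phi)\,dx. \tag{2.7}$$

*Proof.* Let $j\in\{2k,2k+1\}$. Given the earlier points, $u_{j+1}$ has density $(2\pi t_j)^{-n/2}(\det B_k)^{-1}e^{-\|\xi_j\|^2/2}$. Multiplying by $w_j$ gives

$$\chi_k^{-1}(2\pi t_j)^{-n/2}e^{-\|u_j-u_{j+1}\|^2/2t_j}\,\mathbf 1\{\|u_j-u_{j+1}\|\le\rho_j\},$$

which is the density of the heating step from $u_{j+1}$ to $u_j$. The factor $1/q(x_0)$ cancels the initial density, and (2.7) follows. □

## 3. Limit distribution and convergence rate

Let $X^\circ$ be the set of roots near which (1.3) holds for some $c>0$. It is relatively open in $X^*$.

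**Assumption 3.1.** *(a) We have $0<\delta<\nu\le1$, and on each bounded set $\|J(y)-J(x)\|\le\kappa\|y-x\|^\nu$ for some $\kappa$.*

*(b) We have $X^\circ=X^*$, and $\{x:\|F(x)\|\le\eta_0\}$ is bounded for some $\eta_0>0$.*

Part (a) is in force throughout this section. Part (b) is used only in Theorems 3.2 and 3.3. We fix

$$0<\beta<\tfrac12\min\{\delta,\nu-\delta\}.$$

The following structural fact is due to Behling and Iusem [22]. We include the short proof.

**Lemma 3.1.** *Let $z_0\in X^\circ$ and $r=\operatorname{rank}J(z_0)$. Near $z_0$, the set $X^*$ is a $C^1$ graph over $z_0+\ker J(z_0)$. At each nearby root $z$, the rank of $J(z)$ is $r$ and the tangent space is $\ker J(z)$.*

*Proof.* Let $U$ be the orthogonal projector onto the range of $J(z_0)$. By the implicit function theorem, $\{UF=0\}$ is such a graph near $z_0$. Take $x$ on this graph close to $z_0$, and let $\bar x$ be a nearest root. Since $(I-U)J$ is continuous and vanishes at $z_0$,

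$$c\|x-\bar x\|\le\|F(x)\|=\|(I-U)(F(x)-F(\bar x))\|\le\tfrac c2\|x-\bar x\|.$$

Hence $x\in X^*$, and the graph coincides locally with $X^*$. Its tangent space at $z$ has dimension $n-r$ and lies in $\ker J(z)$, while $\operatorname{rank}J(z)\ge r$. The two spaces therefore coincide. □

Let $\sigma$ be the *surface measure* of $X^\circ$: on a component of dimension $d$, it is $d$-dimensional Hausdorff measure. An isolated root in $X^\circ$ has mass one. When $Z=\sigma(X^\circ)$ is finite and positive, we call $\sigma/Z$ the *uniform law*.

In the next two lemmas, $D\subset X^\circ$ is compact and $A\ge2$. For $z\in D$, let $\Pi$ be the orthogonal projector onto $(\ker J(z))^\perp$, let $r$ be its rank, and put $\Pi'=I-\Pi$. By Lemma 3.1, the pseudoinverse $J(z)^+$ is bounded on $D$. The constants and temperature thresholds in these lemmas depend only on $F,\nu,\delta,\beta,D,A$. In particular, they do not depend on $T_0$, $q$, $k$ or $K$.

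**Lemma 3.2.** *Let $T$ be sufficiently small, $R=R(T)$, $z\in D$ and $\|x-z\|\le AR^2\sqrt T$. Put*

$$\omega=(R^2\sqrt T)^\nu,\qquad \tau=\frac{\omega}{\sqrt\lambda}+\sqrt\lambda,\qquad S=\Pi'+\lambda^{-1/2}\Pi.$$

*Then $R^4\tau=O(T^\beta)$, the matrices in (2.2) satisfy*

$$SQ=\Pi'+O(\tau),\qquad SB=I+O(\tau),\qquad SMJ^\top=O(\lambda^{-1/2}), \tag{3.1}$$

*and*

$$\log g_T(x)=-\frac r2\log(2\pi T)-\frac{\|\Pi(x-z)\|^2}{2T}+O(T^\beta). \tag{3.2}$$

*Proof.* We have $\tau=R^{2\nu}T^{(\nu-\delta)/2}+T^{\delta/2}$, which gives the first assertion. Write $\bar J=J(z)$ and $E=J-\bar J=O(\omega)$. The singular value decomposition of $J$ gives

$$\|Q\|\le1,\quad \|J^\top JQ\|\le\lambda,\quad \|JMJ^\top\|\le1,\quad \|MJ^\top\|\le\frac1{2\sqrt\lambda}.$$

Since $\bar J^\top\bar J=J^\top J+O(\omega)$, $\bar J\Pi'=0$, and $P$ is symmetric, we obtain

$$\begin{aligned}
\Pi Q&=(\bar J^\top\bar J)^+\bar J^\top\bar JQ=O(\lambda+\omega),\\
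\Pi'-\Pi'Q&=(P\Pi')^\top=(MJ^\top E\,\Pi')^\top=O(\omega/\sqrt\lambda),\\
\Pi MJ^\top&=\bar J^+(J-E)MJ^\top=O(1).
\end{aligned}$$

These estimates and the identity $SB=SQ+\sqrt\lambda\,\Pi'+\Pi$ prove (3.1). They also show that $P=\Pi+O(\tau)$, so $\operatorname{tr}P=r+O(\tau)$.

For any $u$ with $\|u-z\|\le AR^2\sqrt T$, integration along the segment from $z$ to $u$ gives

$$F(u)=J(x)(u-z)+O(\omega\|u-z\|). \tag{3.3}$$

Taking $u=x$, we find

$$T^{-1/2}MJ^\top F(x)=T^{-1/2}\Pi(x-z)+O(\tau R^2).$$

Substitution into (2.5), together with $\log(2\pi T)=O(R)$, proves (3.2). □

The next lemma is the main estimate. It holds for each individual path.

**Lemma 3.3.** *There exist $\bar T,C>0$ with the following property. Suppose that $k<K$, $T_k\le\bar T$, $W_K>0$, and $\|x_K-z\|\le AR_K^2\sqrt{T_K}$ for some $z\in D$. Then $\|x_k-z\|\le2R_k\sqrt{T_k}$, $W_k>0$, and*

$$|\log W_K-\log W_k|\le CT_k^\beta. \tag{3.4}$$

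*Proof.* Since $T_K=\lambda_{K-1}t_{2K-1}$, we have $AR_K^2\sqrt{T_K}\le\rho_{2K-1}/2$ when $\bar T$ is small. No step exceeds its trust radius, so Lemma 2.1(a) gives

$$\|u_j-z\|\le2\rho_j,\qquad 2k\le j<2K.$$

In particular, $\|F(x_k)\|=O(R_k\sqrt{T_k})$. For small $\bar T$ this is at most $R_k^2\sqrt{T_k}$, and thus $W_k>0$.

Put $e_j=(u_j-z)/\sqrt{t_j}$. Fix $j$ with $2k\le j<2K$, let $l=\lfloor j/2\rfloor$, and use the notation of Lemma 3.2 with $x=x_l$ and $T=T_l$. Both $e_j$ and $e_{j+1}$ are $O(R^2)$. By (3.3),

$$F(u_j)/\sqrt{t_j}=Je_j+f_j,\qquad f_j=O(\omega R^2).$$

This holds for both steps of the iteration, although the Jacobian is frozen at $x_l$. Subtracting $z$ from (2.3) and dividing by $\sqrt{t_j}$ gives

$$\sqrt\lambda\,e_{j+1}=Qe_j-MJ^\top f_j+B\xi_j.$$

We multiply by $S$ and use (3.1) to obtain

$$\xi_j=\Pi e_{j+1}-\Pi'e_j+O(\tau R^2).$$

The two leading terms are orthogonal. Hence

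$$\|\xi_j\|^2=\|\Pi e_{j+1}\|^2+\|\Pi'e_j\|^2+O(\tau R^4).$$

On the other hand,

$$\frac{\|u_{j+1}-u_j\|^2}{t_j}=\|e_j-\sqrt\lambda\,e_{j+1}\|^2=\|\Pi e_j\|^2+\|\Pi'e_j\|^2+O(\tau R^4).$$

Moreover, $\det B=\det(SB)/\det S=\lambda^{r/2}(1+O(\tau))$. Gaussian concentration gives $1-\chi_l\le\exp(-\frac12\log^2(1/T_l))$. The tangential terms cancel in (2.4), leaving

$$\log w_j=\frac r2\log\frac{t_{j+1}}{t_j}+\frac12\|\Pi e_{j+1}\|^2-\frac12\|\Pi e_j\|^2+O(T_l^\beta).$$

The sum over $2k\le j<2K$ telescopes, and $\sum_{l\ge k}T_l^\beta=O(T_k^\beta)$. Applying (3.2) at $x_k$ and at $x_K$, we get

$$\sum_{j=2k}^{2K-1}\log w_j=\log g_{T_k}(x_k)-\log g_{T_K}(x_K)+O(T_k^\beta).$$

By (2.6), this is (3.4). □

**Lemma 3.4.** *Let $\psi$ be Lipschitz with compact support, and suppose that $X^*\cap\operatorname{supp}\psi\subset X^\circ$. Then, as $T\to0$,*

$$\int\psi\,h_T\,dx=\int\psi\,d\sigma+O(T^\beta).$$

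*Proof.* On a compact set without roots, $h_T$ vanishes for small $T$. By a partition of unity, we may therefore assume that $\psi$ is supported in a small neighborhood of a point of $X^\circ$. In suitable orthonormal coordinates, $X^*$ is there the graph of a map $\phi$ from a ball in $\mathbb R^{n-r}$ to $\mathbb R^r$, with $\|\phi'\|\le1$. We may also assume that (1.3) holds on the support and that the roots nearest to its points lie on this graph.

Substitute $x=z+\sqrt T(0,b)$, where $z=(v,\phi(v))$. Then $dx=T^{r/2}\,dv\,db$, and in this neighborhood

$$\tfrac c2\sqrt T\|b\|\le\|F(x)\|\le C_1\sqrt T\|b\|$$

for some $C_1$. The indicator in $h_T$ therefore vanishes for $\|b\|>2R^2/c$ and equals one for $\|b\|\le R^2/C_1$. The normal space at $z$ is the range of $(-\phi',\,I)^\top$, so

$$\|\Pi(0,b)\|^2=b^\top(I+\phi'\phi'^\top)^{-1}b\ge\tfrac12\|b\|^2.$$

We now use (3.2), the estimate $\psi(x)=\psi(z)+O(R^2\sqrt T)$, and the Gaussian tail bound for $\|b\|>R^2/C_1$. They give

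$$\int\psi\,h_T\,dx=\int\psi(z)\int(2\pi)^{-r/2}e^{-\frac12b^\top(I+\phi'\phi'^\top)^{-1}b}\,db\,dv+O(T^\beta).$$

The inner integral equals $\det(I+\phi'\phi'^\top)^{1/2}=\det(I+\phi'^\top\phi')^{1/2}$, which is the area element of the graph. □

Call a run *successful* if it is never aborted and $x_\infty\in X^\circ$.

**Theorem 3.1.** *Let Assumption 3.1(a) hold, with any $T_0\in(0,1)$ and any continuous positive density $q$. On every successful run, $W_K$ converges to a limit $W_\infty\in(0,\infty)$. Set $W_\infty=0$ on all other runs. Then, as measures on paths,*

$$W_\infty\,\mathbb P=\int_{X^\circ}\mathbb H^\infty_z\,\sigma(dz). \tag{3.5}$$

*In particular, $\mathbb E[W_\infty\mathbf 1\{x_\infty\in Y\}]=\sigma(Y)$ for every Borel set $Y\subset X^\circ$.*

*Proof.* On a successful run, Lemma 2.1(b) gives $\|F(x_K)\|=O(R_K\sqrt{T_K})$, so $W_K>0$ for large $K$. Lemma 3.3 with $D=\{x_\infty\}$ shows that $\log W_K$ is a Cauchy sequence.

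Let $\psi\ge0$ be as in Lemma 3.4. We claim that

$$W_K\psi(x_K)\to W_\infty\psi(x_\infty)$$

on every run, where the right side is read as zero on unsuccessful runs. For successful runs this has just been shown. If the run is aborted or $F(x_\infty)\ne0$, then $W_K=0$ eventually. If $x_\infty\in X^*\setminus X^\circ$, then $\psi(x_K)=0$ eventually.

The convergence is also bounded. By compactness, (1.3) holds on $\operatorname{supp}\psi$ with a single constant $c$. Let $D$ consist of the roots in a closed neighborhood of $\operatorname{supp}\psi$, chosen so that $D$ is a compact subset of $X^\circ$. For large $K$, the inequality $W_K\psi(x_K)>0$ implies $\mathrm{dist}(x_K,D)\le R_K^2\sqrt{T_K}/c$. Lemma 3.3 with a fixed large $k$, followed by Lemma 2.1(c), then bounds $W_K\psi(x_K)$ by a constant independent of the run and of all large $K$.

Now let $\Phi\ge0$ be a bounded Lipschitz function of finitely many $u_j$. The functions $x\mapsto\mathbb H^K_x(\Phi)$ converge uniformly to the Lipschitz function $x\mapsto\mathbb H^\infty_x(\Phi)$. Bounded convergence, Theorem 2.1 and Lemma 3.4 yield

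$$\mathbb E[W_\infty\psi(x_\infty)\Phi]=\lim_{K\to\infty}\int h_{T_K}(x)\psi(x)\,\mathbb H_x^K(\Phi)\,dx=\int\psi(z)\,\mathbb H_z^\infty(\Phi)\,\sigma(dz).$$

Both measures in (3.5) are carried by paths converging to a point of $X^\circ$, and these test functions determine them. □

Under Assumption 3.1(b), the set $X^*$ is compact and $0<Z<\infty$. For $K\le\infty$, put $Z_K=\mathbb EW_K$, so that $Z_\infty=Z$. Whenever $0<Z_K<\infty$, let $\pi_K=W_K\mathbb P/Z_K$.

**Theorem 3.2.** *Under Assumption 3.1, there exist $K_0,\bar W,C$ and $\theta\in(0,1)$, independent of $K$ and $N$, such that the following hold for all finite $K\ge K_0$.*

*(a) We have $W_K\le\bar W$, $W_\infty\le\bar W$ and $\mathbb E|W_K-W_\infty|\le CT_K^\beta$.*

*(b) The output $x^{\rm cur}$ of Algorithm 1 can be coupled with an exactly uniform root $z$ so that*

$$\Pr\left(\|x^{\rm cur}-z\|>2R_K\sqrt{T_K}\right)\le CT_K^\beta+\theta^N. \tag{3.6}$$

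*Consequently, $\Pr(\|x^{\rm cur}-z\|>\varepsilon)\le\varepsilon$ is achieved, as $\varepsilon\to0$, with*

$$K=\frac{\log\log(1/\varepsilon)}{\log(1+2\delta)}+O(1),\qquad N=O(\log(1/\varepsilon)).$$

*Proof.* (a) The bound (1.3) holds with a single constant $c$ on the compact set $\{\|F\|\le\eta_0\}$. Use Lemma 3.3 with $D=X^*$ and $A=\max\{2,1/c\}$. Choose $K_0$ so that $T_K\le\bar T$ and $R_K^2\sqrt{T_K}\le\eta_0$ for $K\ge K_0$. Then

$$W_K>0\quad\Longrightarrow\quad W_k>0\ \text{ and }\ |\log W_K-\log W_k|\le CT_k^\beta \tag{3.7}$$

for $K_0\le k<K<\infty$. Passing to the limit extends (3.7) to $K=\infty$. Lemma 2.1(c) shows that $W_{K_0}$ is bounded, which gives $\bar W$.

By (3.7), $\mathbb E[|W_K-W_\infty|\mathbf 1\{W_\infty>0\}]=O(T_K^\beta)$. Theorem 2.1 and Lemma 3.4, with $\psi=1$ on the sublevel set, give

$$Z_K=Z+O(T_K^\beta). \tag{3.8}$$

Subtracting, we obtain $\mathbb E[W_K\mathbf 1\{W_\infty=0\}]=O(T_K^\beta)$. This proves (a).

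(b) Increase $K_0$ so that $Z_K\ge Z/2$, and regard Step 4 as a Markov chain on paths. The measure

$$\min\{W_K(u),W_K(u')\}\,\mathbb P(du)\,\mathbb P(du')$$

is symmetric, so $\pi_K$ is invariant. From any state, a proposal $u'$ is accepted with probability at least $W_K(u')/\bar W$. The transition kernel therefore dominates $(Z_K/\bar W)\pi_K$. After $N$ runs, the total variation distance from $\pi_K$ is at most $\theta^N$, where $\theta=1-Z/(2\bar W)$.

By (a), the distance between $\pi_K$ and $\pi_\infty$ is $O(T_K^\beta)$. Under $\pi_\infty$, the limit $x_\infty$ is uniform by Theorem 3.1, and $\|x_K-x_\infty\|\le2R_K\sqrt{T_K}$ by Lemma 2.1(b). A maximal coupling gives (3.6). The last assertion follows from $T_K=T_0^{(1+2\delta)^K}$. □

**Remark 3.1.** Under Assumption 3.1, $W_\infty$ is a bounded unbiased estimator of $\sigma(X^*)$. If the roots are isolated, this is their number. The ratio $\bar W/Z$ depends on $F$, $n$, $\delta$, $T_0$ and $q$, and it can be very large, since it includes the difficulty of locating every component from a random start.

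Once a root is known, one can avoid random restarts by a *local move*. Put $\sigma_K=h_{T_K}\,dx$ for finite $K$, and $\sigma_\infty=\sigma$. From the current point $x$, draw a heating path $u$ from $\mathbb H^K_x$. Make a new run $u'$ starting at $u_0$, and move to its end point with probability $\min\{1,W_K(u')/W_K(u)\}$. The density $q$ cancels in this ratio.

**Theorem 3.3.** *Under Assumption 3.1, there exist $\bar T,C>0$ such that, for all $T_0\le\bar T$ and $1\le K\le\infty$, the local move is reversible with respect to $\sigma_K/Z_K$. Its acceptance probability in stationarity is at least $1-CT_0^\beta$.*

*Proof.* Let the current point have law $\sigma_K/Z_K$. By (2.7) or (3.5), the law of $(u,u')$ restricted to accepted moves is

$$Z_K^{-1}\min\{W_K(u),W_K(u')\}\int q(x)\,\mathbb P_x(du)\,\mathbb P_x(du')\,dx. \tag{3.9}$$

This measure is symmetric, which proves reversibility. Its total mass is the acceptance probability $a_K$.

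For small $T_0$, (3.7) holds with $k=0$. Thus $q(x_0)W_K$ lies between $e^{-\eta}h_{T_0}(x_0)$ and $e^{\eta}h_{T_0}(x_0)$ whenever $W_K>0$, where $\eta=CT_0^\beta$. With $s(x)=\mathbb P_x(W_K>0)$, it follows that

$$Z_K\le e^{\eta}\int h_{T_0}s\,dx,\qquad a_KZ_K\ge e^{-\eta}\int h_{T_0}s^2\,dx.$$

Since $\int h_{T_0}\,dx=Z_0$, the Cauchy–Schwarz inequality gives $a_K\ge e^{-3\eta}Z_K/Z_0$. The constants in (3.7) and (3.8) do not depend on $T_0$, so the right side is $1-O(T_0^\beta)$. □

## 4. Examples

The first example illustrates the scope of the assumptions.

**Example 4.1.** Let $F(X)=X^2-X$ on the symmetric $p\times p$ matrices with the Frobenius norm. The roots are the orthogonal projectors. They form $p+1$ components, of dimensions $d(p-d)$ for $0\le d\le p$. The system is square, so the Jacobian fails to have full row rank on every component of positive dimension. Rounding each eigenvalue to the nearer of $0$ and $1$ shows that $\mathrm{dist}(X,X^*)\le2\|F(X)\|$ for all $X$. Hence Assumption 3.1 holds with $\nu=1$ and any $\delta\in(0,1)$, and Theorems 3.1–3.3 apply at every cooling order in $(1,3)$.

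The second example shows that the restriction $\delta<\nu$ cannot be relaxed.

**Example 4.2.** Let $n=m=1$, $\nu\in(0,1]$ and $F(x)=x+x|x|^\nu$. The derivative $J(x)=1+(1+\nu)|x|^\nu$ is Hölderian continuous of order $\nu$. Since $|F(x)|\ge|x|$, Assumption 3.1(b) holds.

**Theorem 4.1.** *In Example 4.2, let $\delta\ge\nu$, with any $T_0$ and $q$. As $K\to\infty$, both $W_K$ and $W_K/Z_K$ tend to zero in probability. The stationary acceptance probabilities of Step 4 and of the local move also tend to zero.*

*Proof.* We distinguish runs from heating paths by how often $x_k$ and $y_k$ have the same sign.

Consider a run, and let $k\ge1$. Given $u_0,\dots,u_{2k-1}$, the point $x_k$ is Gaussian with standard deviation at least $\sqrt{T_k}$. Hence $|x_k|\ge\sqrt{T_k}$ with conditional probability at least $1/4$. Given also $x_k=x$, the point $y_k$ is Gaussian with mean

$$\mu(x)=x\,\frac{\nu J(x)|x|^\nu+\lambda_k}{J(x)^2+\lambda_k}$$

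and standard deviation at most $2\sqrt{\lambda_kT_k}\le2T_k^{(1+\nu)/2}$. The mean has the sign of $x$. For $|x|\ge\sqrt{T_k}$, monotonicity of $|x|^{1+\nu}/J(x)$ in $|x|$ gives

$$|\mu(x)|\ge\frac{\nu|x|^{1+\nu}}{2J(x)}\ge\frac\nu6\,T_k^{(1+\nu)/2}.$$

Therefore $x_ky_k>0$ with conditional probability at least $\frac12+2a$, where $a=\frac18\Pr(0<\xi<\nu/12)$ for a standard Gaussian $\xi$. Let $G_K$ be the event that $x_ky_k>0$ for at least $(\frac12+a)K$ indices $k<K$. The Azuma–Hoeffding inequality yields

$$\sup_x\mathbb P_x(G_K^c)\to0. \tag{4.1}$$

Under $\pi_K$, Theorem 2.1 shows that $u$ is a heating path from a point with $|x_K|\le R_K^2\sqrt{T_K}$. For $j<2K$ we then have $u_j=\sqrt{t_j}\zeta_j+u_{j+1}$ and $|u_{j+1}|\le b_j\sqrt{t_j}$, where

$$b_j=t_j^{-1/2}\sum_{i>j}R_{\lfloor i/2\rfloor}\,\rho_i .$$

The numbers $b_j$ do not depend on $K$, and they tend to zero by (2.1). Thus $u_j$ has the sign of $\zeta_j$, except with a probability that tends to zero as $j\to\infty$. The signs of the $\zeta_j$ are independent and fair. Hence the fraction of indices with $x_ky_k>0$ tends to $1/2$ in probability, and

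$$\pi_K(G_K)\to0. \tag{4.2}$$

For every $\eta>0$, (4.1) and (4.2) give

$$\mathbb P(W_K/Z_K>\eta)\le\mathbb P(G_K^c)+\pi_K(G_K)/\eta\to0.$$

In this example $\operatorname{tr}P\le1$ and $|MJF(x)|\ge|x|/4$. So $Z_K\le4$ once $2\pi T_K<1$, and $W_K\to0$ in probability as well.

For either chain, the stationary acceptance probability is the expectation of $\min\{W_K(u),W_K(u')\}/Z_K$. The two runs are independent in Step 4, and are conditionally independent given a common $x_0$ in the local move. Bound the minimum by $W_K(u')$ if $u'\in G_K$, and by $W_K(u)$ otherwise. The acceptance probability is then at most $\pi_K(G_K)+\sup_x\mathbb P_x(G_K^c)$, which tends to zero. □

## 5. Conclusions

A temperature and a Metropolis criterion can control which root the two-step LM method returns. For a locally Hölderian Jacobian of order $\nu$, the weighted method reproduces the surface measure exactly on the roots satisfying the local error bound, at every cooling order in $(1,1+2\nu)$. Under Assumption 3.1, its weights and mixing rate remain controlled as the temperature tends to zero. Example 4.2 shows that the range of cooling orders is sharp for this method.

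The analysis assumes exact arithmetic, and we report no numerical experiments. We have not bounded the dependence of the constants on the dimension, or the mixing time of the local move. Roots that satisfy only a Hölderian error bound are not covered, and it remains open whether a suitable schedule gives bounded weights near them.
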